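\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Inconsistency of Sampled Feedback Optimization\\ with Unbounded Gains\\ and a Sharp Criterion for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
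Lew's indirect shooting method solves the Pontryagin equations of a sample average approximation over $M$ noise paths, and its asymptotic optimality was left open. We show that this approximation can be inconsistent when it is used to optimize time-varying feedback gains with no a priori bound. For Lew's spacecraft feedback problem, started near but not on the major axis, the sampled optimal values eventually stay below the true value by a fixed amount. For linear systems with additive fractional Brownian noise, deterministic initial state and affine feedback, we find the exact criterion: the sampled values converge to the true one for all quadratic costs with time-dependent weights if and only if the Hurst index is at most $1/2$ and the noise acts in every actuated direction. For these linear systems, bounding the gains by a small multiple of $\log M$ restores asymptotic optimality. This order is sharp. For a double integrator with Brownian noise, a large multiple of $\log M$ makes all near-minimizers of the sampled problem suboptimal by a fixed margin.
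\end{abstract}

\section{Introduction and main results}\label{sec:intro}

A common way to solve a stochastic optimal control problem is to draw $M$ paths of the noise and minimize the average cost over them. Lew \cite{Lew} proved a Pontryagin maximum principle for deterministic controls of systems driven by Gaussian rough paths, and derived from it an indirect shooting method that solves the optimality conditions of this sample average approximation. He applied the method to open-loop inputs and to time-varying feedback gains. Its asymptotic optimality as $M\to\infty$ is listed as an open problem in \cite[Section 6]{Lew}.

Sample average approximations are known to be consistent for several classes of problems with bounded controls. These include differential equations with random parameters \cite{PRG}, for which rates and limit theorems are available \cite{MM,AMS}, and stochastic differential equations with finitely many control parameters \cite{LBP}. The feedback problem in \cite[Section 5]{Lew} puts no bound on the gains. None may seem necessary, because the cost penalizes the energy of the input.

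However, this penalty does not see a large gain acting on a small component of the state. We show that such a component can serve as a memory. A single gain, applied to all $M$ paths, can load into it a different prescribed number on each path, and that number may depend on the future of the path. The sampled problem then rewards anticipation, and the reward does not vanish as $M$ grows.

\textbf{Problem setting}. Let $c(\pi,\omega)$ be the cost of a policy $\pi$ along a noise path $\omega$, and let $B^1,B^2,\dots$ be independent copies of the noise $B$. The true and sampled costs and values are
\[
\cJ(\pi)=\E[c(\pi,B)],\qquad \cJ_M(\pi)=\frac1M\sum_{i=1}^Mc(\pi,B^i),\qquad V=\inf_\pi\cJ(\pi),\qquad V_M=\inf_\pi\cJ_M(\pi).
\]
The law of large numbers, applied along a minimizing sequence of $\cJ$, gives $\limsup_MV_M\le V$ almost surely. We consider two problems, both with a deterministic initial state $x_0$ and a horizon $T>0$.

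The first is the spacecraft feedback problem of \cite[Section 5]{Lew}:
\begin{equation}\label{FB}\tag{\textbf{FB-OCP}}
\begin{cases}
\min\limits_{k\in L^\infty([0,T],\R^3)} & \E\big[\int_0^T\tfrac12\big(q|x_t|^2+r|K_tx_t|^2\big)\dd t\big],\qquad K_t=\diag(k_t),\\
\ \text{subject to} & \dd x_t=J^{-1}(-x_t\times Jx_t+K_tx_t)\dd t+\sigma\diag(x_t)\circ\dd B_t.
\end{cases}
\end{equation}
Here $B$ is a Brownian motion in $\R^3$, $J=\diag(J_1,J_2,J_3)$ is positive definite, and $q,r,\sigma>0$. The values used in \cite{Lew} are $J=\diag(3,2,4)$, $q=10$, $r=3$ and $\sigma=0.4$.

The second is the linear-quadratic problem over affine feedback laws:
\begin{equation}\label{LQ}\tag{\textbf{LQ-OCP}}
\begin{cases}
\min\limits_{(K,v)\in L^\infty} & \E\big[\int_0^T\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)\dd t+x_T^\top Gx_T\big],\qquad u_t=K_tx_t+v_t,\\
\ \text{subject to} & \dd x_t=(Ax_t+\bar Bu_t)\dd t+\Sigma\,\dd B_t.
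\end{cases}
\end{equation}
Here $B$ is a fractional Brownian motion (fBM) in $\R^d$ with Hurst index $H\in(0,1)$, $A\in\R^{n\times n}$, and the matrices $\bar B\in\R^{n\times m}$ and $\Sigma\in\R^{n\times d}$ are nonzero. The \emph{weights} are continuous symmetric matrix functions $Q_t\succeq0$ and $R_t\succ0$, and a matrix $G\succeq0$.

\textbf{Main contributions}. First, the sampled version of \ref{FB} is inconsistent on an open set of initial states. The assumptions cover the parameter values above.

\begin{theorem}[Inconsistency for the spacecraft]\label{thm:spacecraft}
In \ref{FB}, assume that $J_1\ne J_2$ and $J_3>\max(J_1,J_2)$. For every $\xi\ne0$, there exist $\gamma>0$ and a neighborhood $\mathcal O$ of $(0,0,\xi)$ such that, for every $x_0\in\mathcal O$ not on the third coordinate axis,
\[
\limsup_{M\to\infty}V_M\le V-\gamma\quad\text{almost surely}.
\]
\end{theorem}

Second, we determine the linear systems for which this can happen.

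\begin{theorem}[Criterion for consistency]\label{thm:criterion}
Fix $T,H,A,\bar B,\Sigma$ in \ref{LQ}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $x_0\in\R^n$ and all weights, $V_M\to V$ almost surely.
\item $H\le\frac12$ and $\range\bar B\subseteq\range\Sigma$.
\end{enumerate}
If (ii) fails and $x_0=0$, then for every $\eps>0$ there are weights such that $V>0$ and $\limsup_MV_M\le\eps V$ almost surely.
\end{theorem}

Condition (ii) says that every input of finite energy shifts $\Sigma B$ by an element of its Cameron--Martin space. Roughness therefore helps: for $\dd x=u\,\dd t+\dd B$ with a scalar gain, (i) holds for $H\le\frac12$ and fails for $H>\frac12$.

Third, we find how fast a bound on the gains may grow with $M$. For $\Lambda\in(0,\infty]$, let $V_M^\Lambda$ be the infimum of $\cJ_M$ over policies with $\|K\|_\infty\le\Lambda$. Given bounds $(\Lambda_M)$, we call $\pi_M=(K^M,v^M)$ a \emph{sequence of near-minimizers} if $\|K^M\|_\infty\le\Lambda_M$ and $\cJ_M(\pi_M)-V_M^{\Lambda_M}\to0$. For $H=\frac12$, the policy $u=K^*x$ with $K^*=-R^{-1}\bar B^\top P$ is optimal for \ref{LQ} \cite[Chapter 6]{YZ}, where
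\begin{equation}\label{eq:riccati}
-\dot P=A^\top P+PA-P\bar BR^{-1}\bar B^\top P+Q,\qquad P_T=G.
\end{equation}
We write $x^*$ for the corresponding state.

\begin{theorem}[Logarithmic threshold for the gains]\label{thm:log}
Consider \ref{LQ}. The constants below depend on its data.
\begin{enumerate}[label=(\alph*)]
\item There exists $c_1>0$ such that if $\Lambda_M\to\infty$ and $\Lambda_M\le c_1\log M$, then almost surely $V_M^{\Lambda_M}\to V$ and every sequence of near-minimizers satisfies $\cJ(\pi_M)\to V$.
\item Assume that $H=\frac12$, $\range\bar B\not\subseteq\range\Sigma$ and $\bar B^\top P_0\Sigma\ne0$. There exist $c_2,\gamma>0$ such that if $\Lambda_M\ge c_2\log M$, then $\limsup_MV_M^{\Lambda_M}\le V-\gamma$ almost surely.
\item In (b), assume also that $x^*_t$ has a nonsingular covariance for all $t\in(0,T]$. Then there exists $\gamma'>0$ such that almost surely every sequence of near-minimizers satisfies $\liminf_M\cJ(\pi_M)\ge V+\gamma'$.
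\end{enumerate}
\end{theorem}

Parts (b) and (c) apply to the double integrator $\dd x_1=x_2\dd t+\dd B$, $\dd x_2=u\,\dd t$ with cost $\E\int_0^T(|x|^2+u^2)\dd t$, for every $x_0$ and $T$ (Example \ref{ex:double}). Already for this problem, the number of paths must be exponential in the bound on the gains.

\textbf{Connections to earlier work}.
\begin{itemize}
\item \emph{Overlearning}: The closest result we know is due to Reppen and Soner \cite{RS}. For a fixed sample, they show that sufficiently large neural feedback laws reach the value of the anticipative problem. Here the policy class is fixed and affine in the state, the cost is strongly convex in the input, and $M$ tends to infinity.
\item \emph{Pathwise control}: Anticipative control is studied in \cite{DB,Rogers}, and identity \eqref{eq:identity} is a linear-quadratic instance of the martingale corrections used there. Diehl, Friz and Gassiat \cite{DFG} observed that unbounded variation makes pathwise control of a diffusion coefficient degenerate. We use the same fact in Lemma \ref{lem:noisy}, although our control enters only the drift.
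\item \emph{Signalling and singular equations}: The use of the state to carry information goes back to Witsenhausen \cite{Wit}. Non-adapted solutions of linear equations with a drift that is singular at time zero were studied by Jeulin and Yor \cite{JY}. Our use of Volterra resolvents is inspired by Hitsuda \cite{Hit}.
\item \emph{Ensemble control}: Lemma \ref{lem:shears} combines a recurrence argument of Jurdjevic and Sussmann \cite{JS} with a bracket computation of the type used by Li and Khaneja \cite{LK}.
\end{itemize}

\begin{remark}[Scope]
The theorems concern the sampled problem, whose first-order conditions are the shooting equations. They do not rule out that Newton's method finds a good root that is not a minimizer. They do not contradict the maximum principle of \cite{Lew}, whose assumptions require a cut-off of the drift. Our gains vary on time scales that shrink with $M$. In Theorem \ref{thm:spacecraft} we do not estimate $\gamma$, and we make no claim about the initial state used in the experiments of \cite{Lew}.
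\end{remark}

\textbf{Sketch of proof and paper outline}.
\begin{itemize}
\item Section \ref{sec:prelim} collects facts about fBM and Volterra operators.
\item Section \ref{sec:memory} constructs gains that write a prescribed vector of $\R^M$ into one coordinate of the $M$ states at a very small amplitude, and then amplify it. This takes bounded energy if the coordinate is free of noise or if $H>\frac12$.
\item Section \ref{sec:lq} proves Theorems \ref{thm:criterion} and \ref{thm:log}. For consistency, we pass to a Gaussian limit of the sampled inputs, which could anticipate the noise. Under (ii), we show that it is a limit of feedback laws.
\item Section \ref{sec:spacecraft} proves Theorem \ref{thm:spacecraft}. The gains are now diagonal, so information is written and read through the gyroscopic coupling. Section \ref{sec:conclusion} lists open questions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

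Constants $c,C>0$ may change from line to line and, unless stated otherwise, do not depend on $M$. Integrals $\int\varphi\cdot\dd B$ with $\varphi$ of bounded variation are Riemann--Stieltjes integrals.

Both state equations make sense for every continuous path $\omega$ with $\omega_0=0$. They become ordinary differential equations with locally Lipschitz coefficients after subtracting $\Sigma\omega$ in \ref{LQ}, and after multiplying the $j$-th coordinate by $e^{-\sigma\omega_j}$ in \ref{FB}. The resulting solutions agree with the Stratonovich and rough path solutions when those are defined. We set the cost to $+\infty$ if the solution does not exist on $[0,T]$. Existence on $[0,T]$ persists under small perturbations of $\omega$, of the initial state and of the coefficients, and the solution depends continuously on them.

We use the following standard properties of fBM \cite{PT,Nourdin}.
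\begin{enumerate}[label=(F\arabic*)]
\item For $\varphi:[0,T]\to\R^d$ of bounded variation, $\E\big(\int\varphi\cdot\dd B\big)^2=c_H\int_\R|\hat\varphi(y)|^2|y|^{1-2H}\dd y$, where $c_H>0$ and $\hat\varphi(y)=\int_0^Te^{-iyt}\varphi(t)\dd t$.
\item Every $h\in C_c^\infty((0,T),\R^d)$ is a Cameron--Martin path: there is $Z_h$ in the closed linear span of the components of $B$ with $\E[Z_hB_t]=h(t)$ for all $t\in[0,T]$.
\item The process $\delta^{-H}B_{\delta\,\cdot}$ has the law of $B$, and the paths are H\"older continuous of every order below $H$. The increments $\Delta_jB$ over the uniform partition of $[0,1]$ into $N$ intervals satisfy $N^{2H-1}\sum_j\Delta_jB\,\Delta_jB^\top\to I$ in probability.
\end{enumerate}

\begin{lemma}[Lower bounds on variances]\label{lem:var}
There exists $c_0>0$, depending only on $H$ and $T$, such that:
\begin{enumerate}[label=(\roman*)]
\item If $H\le\frac12$ and $\varphi$ has bounded variation, then $\E\big(\int\varphi\cdot\dd B\big)^2\ge c_0^2\|\varphi\|_{L^2}^2$.
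\item If $\varphi\in C_c^\infty((0,T),\R^d)$ and $\|\varphi'\|_{L^2}\le L\|\varphi\|_{L^2}$, then $\E\big(\int\varphi\cdot\dd B\big)^2\ge c_0^2L^{-1}\|\varphi\|_{L^2}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|\varphi\|_{L^2}=1$, so that $\int|\hat\varphi|^2=2\pi$ and $|\hat\varphi|^2\le T$. The frequencies $|y|\le\pi/(2T)$ carry mass at most $\pi$, so (F1) gives (i). In case (ii), the frequencies $|y|\ge2L$ carry mass at most $\pi/2$. At the remaining frequencies, $|y|^{1-2H}\ge(\pi/(2T))^{2-2H}/(2L)$.
\end{proof}

Finally, let $\cK f(t)=\int_0^t\kappa(t,s)f(s)\dd s$ be a Volterra operator with a square-integrable matrix kernel. Then $\cK$ has spectral radius zero on $L^2$, so $(I-\cK)^{-1}=\sum_{j\ge0}\cK^j$ in operator norm \cite[Chapter 1]{Tricomi}. The same holds for functions with values in a Hilbert space, since the operator norms do not change.

\section{Storing information in the state}\label{sec:memory}

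Let $\tau\in(0,T]$ and let $t\mapsto A_t$ be continuous. Take $e\in\R^m$ and $\ell\in\R^n$ with $\ell\cdot b=1$, where $b=\bar Be$. To the system $\dd x=(A_tx+\bar Bu)\dd t+\Sigma\,\dd B$ with $x_0=0$, we apply
\begin{equation}\label{eq:input}
u_t=(w_t-\ell\cdot A_tx_t)\,e,\qquad t\in[0,\tau],
\end{equation}
where $w$ is a scalar input. With $\tilde A_t=(I-b\ell^\top)A_t$ and $z=\ell\cdot x$, we have $\ell^\top\tilde A_t=0$ and
\begin{equation}\label{eq:register}
\dd x=(\tilde A_tx+bw)\dd t+\Sigma\,\dd B,\qquad \dd z=w\,\dd t+\ell\cdot\Sigma\,\dd B.
\end{equation}
The map $(w,B)\mapsto(x,u)$ is linear and bounded from $L^2\times C$ to $C\times L^2$.

If $w_t=\lambda_t\cdot x_t$ with $\lambda\in L^\infty([0,\tau],\R^n)$, then \eqref{eq:input} is the linear feedback with gain $e(\lambda_t-A_t^\top\ell)^\top$. We say that $\lambda$ \emph{generates} the inputs $w^1,\dots,w^M$ that it produces along $B^1,\dots,B^M$.

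\subsection{A coordinate without noise}

\begin{lemma}[Writing with logarithmic gains]\label{lem:quiet}
Let $H\in(0,1)$, $\ell^\top\Sigma=0$ and $0<\delta<\tau/2$. There is a constant $C_\delta$ such that the following holds almost surely for all large $M$. For every $a\in\R^M$ with $\max_i|a^i|\le M$, some $\lambda$ with $\|\lambda\|_\infty\le C_\delta\log M$ generates inputs satisfying
\[
\int_0^\tau|w^i_t-a^i|^2\dd t\le2\delta(1+|a^i|)^2,\qquad i=1,\dots,M.
\]
\end{lemma}
\begin{proof}
Constants may depend on $\delta$. A nonzero column of $\Sigma$ is not parallel to $b$, because $\ell^\top\Sigma=0$ and $\ell\cdot b=1$. Its component $h$ orthogonal to $b$ thus satisfies $h\cdot b=0$ and $\Sigma^\top h\ne0$. Put $\beta^i=h\cdot\Sigma B^i$.

For $\varphi\in C_c^\infty((0,\delta))$, take $\lambda_t=-\varphi'(t)h-\varphi(t)\tilde A_t^\top h$ on $[0,\delta]$. Integration by parts in \eqref{eq:register} gives
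\begin{equation}\label{eq:write}
z^i_\delta=\int_0^\delta\lambda_t\cdot x^i_t\,\dd t=\int_0^\delta\varphi(t)\,h\cdot(\dd x^i_t-\tilde A_tx^i_t\dd t)=\int_0^\delta\varphi\,\dd\beta^i.
\end{equation}

Fix a nonzero $\varphi_0\in C_c^\infty((0,1))$. Let $\varphi_j(t)=\varphi_0(Mt/\delta-j+1)$ and $\Xi=\big(\int\varphi_j\dd\beta^i\big)_{i,j\le M}$. The rows of $\Xi$ are independent centered Gaussian vectors. Their covariance is at least $cM^{-2}I$ by Lemma \ref{lem:var}(ii) with $L=CM$.

Let $d_i$ be the distance from row $i$ to the span of the other rows. Given those rows, $d_i$ is the absolute value of a Gaussian variable with variance at least $cM^{-2}$. Hence $\Prob(\min_id_i\le M^{-4})\le CM^{-2}$. The squared Frobenius norm of $\Xi^{-1}$ equals $\sum_id_i^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $M$,
\[
\|\Xi^{-1}\|\le M^5\qquad\text{and}\qquad\max_{i\le M}\|B^i\|_\infty\le M.
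\]
Let $\eps=M^{-11}$ and $\varphi=\eps\sum_j(\Xi^{-1}a)_j\varphi_j$. Then \eqref{eq:write} gives $z^i_\delta=\eps a^i$. On $[0,\delta]$ we have $|\lambda|\le C\eps M^8$. Gr\"onwall's lemma gives $|x^i|\le CM$ there, so $|w^i|\le1$ for large $M$.

On $(\delta,\tau]$, take $\lambda=(\zeta'/\zeta)\ell$, where
\[
\zeta(\delta)=\eps,\qquad\zeta'=\min(\Lambda\zeta,1),\qquad\Lambda=11\delta^{-1}\log M.
\]
Then $|\lambda|\le\Lambda|\ell|$, $z^i=\zeta a^i$ and $w^i=\zeta'a^i$. We have $0\le\zeta'\le1$. Since $\eps e^{\Lambda\delta}=1\ge1/\Lambda$ for large $M$, we also have $\zeta'=1$ on $[2\delta,\tau]$. The claimed bound follows.
\end{proof}

\subsection{A coordinate with noise smoother than Brownian motion}

\begin{lemma}[Writing in the presence of noise]\label{lem:noisy}
Let $\frac12<\mu<H$ and $\ell^\top\Sigma\ne0$. Almost surely, for every $M$ and every $a\in\R^M$, there are $\delta_j\to0$ and bounded $\lambda_j$ such that the inputs generated by $\lambda_j$ equal
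\begin{equation}\label{eq:noisyinput}
w^i_t=\mu t^{\mu-1}\Big(a^i+\int_0^ts^{-\mu}\,\ell\cdot\Sigma\,\dd B^i_s\Big)=\frac\mu t\,z^i_t
\end{equation}
on $[2\delta_j,\tau]$, while their norms in $L^2([0,2\delta_j])$ tend to zero.
\end{lemma}
The integral in \eqref{eq:noisyinput} converges at zero, by integration by parts and H\"older continuity. Its variance is $Ct^{2H-2\mu}$. As $\mu>\frac12$, the middle expression has finite expected energy on $[0,\tau]$ whenever $a^i$ is square integrable.

\begin{proof}
Fix $M$, on which constants may now depend, and use the maximum norm on $\R^M$. The process $\beta=(\ell\cdot\Sigma B^i)_{i\le M}$ is a nonzero multiple of an fBM in $\R^M$. For a positive Lipschitz function $\zeta$, the choice $\lambda=(\zeta'/\zeta)\ell$ gives
\begin{equation}\label{eq:zeta}
z_t=\zeta(t)\int_0^t\frac{\dd\beta}{\zeta},\qquad w_t=\zeta'(t)\int_0^t\frac{\dd\beta}{\zeta}.
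\end{equation}
Let $\beta^\delta_s=\delta^{-H}\beta_{\delta s}$ for $s\in[0,2]$. Its law does not depend on $\delta$. Let $\mathcal P_{L'}$ be the set of $L'$-Lipschitz functions $\varphi:[0,1]\to[\frac12,\frac32]$ with $\varphi(1)=1$.

\textbf{Step 1) -- Every vector can be written.}
For a continuous path $f$ in $\R^M$, the set $\bigcup_{L'}\{\int_0^1\varphi\,\dd f:\varphi\in\mathcal P_{L'}\}$ is convex. If it is not all of $\R^M$, it lies in a half-space. Testing with $\varphi=1+\psi$, where $\psi\in C_c^\infty((0,1))$ and $|\psi|\le\frac12$, then shows that $\theta\cdot f$ has bounded variation on $[0,1]$ for some $\theta\ne0$.

For $f=\beta^\delta$ this has probability zero. Indeed, the matrix limit in (F3) holds almost surely along a subsequence of $N$, and the increments are $O(N^{-\alpha})$ for a fixed $\alpha\in(2H-1,H)$. Therefore, simultaneously for all $\theta\ne0$,
\[
\sum_j|\theta\cdot\Delta_jf|\ge\frac{\sum_j|\theta\cdot\Delta_jf|^2}{\max_j|\theta\cdot\Delta_jf|}\ge c(\theta,f)N^{1-2H+\alpha}\to\infty.
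\]
By taking convex combinations over its vertices, any cube in $\R^M$ is reached with a single value of $L'$.

\textbf{Step 2) -- Uniformity along small scales.}
Let $\mathcal A_{L,L'}$ be the set of $f\in C([0,2],\R^M)$ such that $\|f\|_\infty\le L$ and every $y$ with $|y|\le3L$ equals $\int_0^1\varphi\,\dd f$ for some $\varphi\in\mathcal P_{L'}$. This set is closed, by the Arzel\`a--Ascoli theorem. By Step 1, $\Prob(\beta^\delta\in\mathcal A_{L,L'})\to\Prob(\|\beta^\delta\|_\infty\le L)$ as $L'\to\infty$. By Fatou's lemma,
\[
\Prob\big(\beta^{1/j}\in\mathcal A_{L,L'}\text{ for infinitely many }j\big)\ge\Prob(\beta^\delta\in\mathcal A_{L,L'}).
\]
Hence, almost surely, there are arbitrarily large $L$ for which $\beta^\delta\in\mathcal A_{L,L'}$ holds, for some $L'$, along a sequence $\delta\to0$. Given $a$, fix such $L\ge|a|+1$ and $L'$, and let $\delta$ run through this sequence.

\textbf{Step 3) -- Amplification.}
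Let $\zeta(t)=t^\mu$ on $[2\delta,\tau]$, and let $\zeta$ increase linearly from $\delta^H$ to $(2\delta)^\mu$ on $[\delta,2\delta]$. The second mean value theorem gives $|\int_\delta^t\dd\beta/\zeta|\le2L$ for $t\in[\delta,2\delta]$. For small $\delta$, the vector
\[
y=a+\int_0^{2\delta}s^{-\mu}\dd\beta_s-\int_\delta^{2\delta}\frac{\dd\beta}{\zeta}
\]
therefore satisfies $|y|\le3L$. Choose $\varphi\in\mathcal P_{L'}$ with $\int_0^1\varphi\,\dd\beta^\delta=y$, and set $\zeta(t)=\delta^H/\varphi(t/\delta)$ on $[0,\delta]$.

Then $\int_0^\delta\dd\beta/\zeta=y$, so \eqref{eq:zeta} gives \eqref{eq:noisyinput} on $[2\delta,\tau]$. For $t\le2\delta$ we have $|\int_0^t\dd\beta/\zeta|\le(5+L')L$. Moreover, $|\zeta'|\le4L'\delta^{H-1}$ on $[0,\delta]$ and $|\zeta'|\le2\delta^{\mu-1}$ on $[\delta,2\delta]$. Thus $\int_0^{2\delta}|w|^2\dd t=O(\delta^{2H-1}+\delta^{2\mu-1})\to0$.
\end{proof}

\section{Linear-quadratic problems}\label{sec:lq}

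\subsection{Proof of Theorem \ref{thm:criterion}: consistency under (ii)}

Assume that $H\le\frac12$ and $\bar B=\Sigma F$ for some matrix $F$. We must show that $\liminf_MV_M\ge V$. We work on the event where $\limsup_MV_M\le V$ and the empirical mean and covariance function of $B^1,\dots,B^M$ converge uniformly. It has probability one, by the law of large numbers in Banach spaces.

\textbf{Preliminary step -- A Gaussian limit.}
Along a subsequence, choose policies $(K^M,v^M)$ whose sampled costs tend to $\liminf_MV_M$. Regard the noise $B^{(M)}$, the input $u^{(M)}$, its primitive $U^{(M)}_t=\int_0^tu^{(M)}_s\dd s$ and the state $x^{(M)}$ as processes on $\{1,\dots,M\}$ with the uniform probability.

The energies of $u^{(M)}$ are bounded. Hence the means and joint covariance functions of $(B^{(M)},U^{(M)})$ are bounded and equicontinuous, and they converge uniformly along a further subsequence. Let $(B,U)$ be a Gaussian process, on an auxiliary space $\Omega$, with the limiting mean and covariance. Then $B$ is an fBM.

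The sums $\sum_j\E|U_{t_{j+1}}-U_{t_j}|^2/(t_{j+1}-t_j)$ are bounded over all partitions, by the energy bound. Therefore $U=\int_0^\cdot u_s\dd s$ for some $u\in L^2([0,T]\times\Omega)$. Let $x$ be the state driven by $(u,B)$, and let $\cJ[u]$ be its expected cost.

The state is a fixed continuous affine function of the paths $(B,U)$. So the first and second moments of $(B^{(M)},U^{(M)},x^{(M)})$ converge uniformly to those of $(B,U,x)$, and the state costs converge. The input cost is lower semicontinuous: replace $R$ by a uniformly close step function, apply Jensen's inequality on each interval of a partition, let $M\to\infty$, and refine the partition. Thus
\begin{equation}\label{eq:lsc}
\cJ[u]\le\liminf_MV_M.
\end{equation}
It remains to prove that $\cJ[u]\ge V$.

A tilde denotes a process minus its mean. Since $\bar B=\Sigma F$, the states $\tilde x^{(M)}$ and $\tilde x$ take values in the controllable subspace of $(A,\Sigma)$. In Steps 1 to 3, which involve only centered processes, we restrict $A$ and the gains to this subspace. The Gramian $\Gamma_t=\int_0^te^{As}\Sigma\Sigma^\top e^{A^\top s}\dd s$ is then positive definite for $t>0$.

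Let $S_t$ be the covariance of $x_t$. For $\varphi_{t,\theta}(s)=\Sigma^\top e^{A^\top(t-s)}\theta\,\mathbf 1_{[0,t]}(s)$, we have
\begin{equation}\label{eq:theta}
\theta\cdot\tilde x_t=\int\varphi_{t,\theta}\cdot\dd B+\int\varphi_{t,\theta}\cdot F\tilde u\,\dd s,\qquad\|\varphi_{t,\theta}\|_{L^2}^2=\theta^\top\Gamma_t\theta.
\end{equation}

\textbf{Step 1) -- The covariance at small times.}
By Lemma \ref{lem:var}(i) and \eqref{eq:theta},
\[
\|\theta\cdot\tilde x_t\|_{L^2(\Omega)}\ge\big(c_0-\|F\tilde u\|_{L^2([0,t]\times\Omega)}\big)(\theta^\top\Gamma_t\theta)^{1/2}.
\]
So $S_t\succeq\frac14c_0^2\Gamma_t$ for small $t$. It follows that $t_*=\sup\{t\le T:S_s\succ0\text{ for all }s\in(0,t]\}$ is positive. By continuity, for each $t'<t_*$ there is $c_{t'}>0$ such that
\begin{equation}\label{eq:SGamma}
S_t\succeq c_{t'}\Gamma_t,\qquad 0<t\le t'.
\end{equation}

\textbf{Step 2) -- The limit is an adapted feedback before $t_*$.}
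On a compact subinterval of $(0,t_*)$, the empirical covariances of the state are uniformly positive definite for large $M$. As $\tilde u^{(M)}=K^M\tilde x^{(M)}$, the gains $K^M$ are bounded in $L^2$ there. Along a subsequence, they converge weakly in $L^2_{\rm loc}((0,t_*))$ to some $K$.

For $0<s<t<t_*$, consider $\tilde U_t-\tilde U_s-\int_s^tK\tilde x$. Its empirical counterpart is zero. By weak convergence of the gains and uniform convergence of the covariances, it is orthogonal to all values of $\tilde U$ and $\tilde x$. Its components lie in the closed span of these values, so it vanishes. Hence $\tilde u=K\tilde x$ almost everywhere on $(0,t_*)$, that is,
\begin{equation}\label{eq:volterra}
\tilde u=Ky+\cK\tilde u,\qquad y_t=\int_0^te^{A(t-s)}\Sigma\,\dd B_s,\qquad\cK f(t)=\int_0^tK_te^{A(t-s)}\Sigma Ff(s)\dd s.
\end{equation}
By \eqref{eq:SGamma}, the squared $L^2$ norm of the kernel of $\cK$ on $[0,t']$ is at most
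\begin{equation}\label{eq:HS}
\|F\|^2\int_0^{t'}\tr(K_t\Gamma_tK_t^\top)\dd t\le\frac{\|F\|^2}{c_{t'}}\int_0^{t'}\E|\tilde u_t|^2\dd t<\infty.
\end{equation}
So $Ky=(I-\cK)\tilde u$ is square integrable, and $\tilde u=\sum_j\cK^j(Ky)$ on $[0,t']$.

Let $\cH_t\subset L^2(\Omega)$ be the closed linear span of the components of $B_s$ for $s\le t$. At time $t$, every term of this series has components in $\cH_t$. The same is therefore true of $\tilde u_t$ for almost every $t<t_*$.

\textbf{Step 3) -- The covariance never degenerates.}
Suppose that $\theta\cdot\tilde x_{t_*}=0$ for some $\theta\ne0$. Let $\varphi=\varphi_{t_*,\theta}$ and $t<t_*$. Integrals of step functions supported in $[0,t]$ are dense in $\cH_t$, so Lemma \ref{lem:var}(i) gives
\[
\operatorname{dist}\Big(\int\varphi\cdot\dd B,\,\cH_t\Big)\ge c_0\|\varphi\|_{L^2([t,t_*])}.
\]
On the other hand, Step 2 gives
\[
\operatorname{dist}\Big(\int\varphi\cdot F\tilde u\,\dd s,\,\cH_t\Big)\le\|\varphi\|_{L^2([t,t_*])}\|F\tilde u\|_{L^2([t,t_*]\times\Omega)}.
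\]
The two distances are equal, by \eqref{eq:theta}. Also $\|\varphi\|_{L^2([t,t_*])}>0$, because $\varphi$ is analytic and not identically zero on $[0,t_*]$. For $t$ close to $t_*$ this is a contradiction.

Thus $S_{t_*}\succ0$. By continuity, $t_*=T$, and \eqref{eq:SGamma} and \eqref{eq:HS} hold with $t'=T$.

\textbf{Step 4) -- Approximation by bounded gains.}
Extend $K$ by zero on the orthogonal complement of the controllable subspace. Let $K^{[N]}=K\mathbf 1_{\{\|K\|\le N\}}$, with Volterra operator $\cK^{[N]}$ as in \eqref{eq:volterra}. By dominated convergence, $\cK^{[N]}\to\cK$ in operator norm and $K^{[N]}y\to Ky$ in $L^2$. Any policy with gain $K^{[N]}$ has the centered input $(I-\cK^{[N]})^{-1}K^{[N]}y$, which therefore tends to $\tilde u$ in $L^2$.

Take bounded functions $\bar u^{[N]}$ converging to $\E u$ in $L^2$. Let $\bar x^{[N]}$ be the state that $\bar u^{[N]}$ produces without noise, and put $v^{[N]}=\bar u^{[N]}-K^{[N]}\bar x^{[N]}$. The input of the admissible policy $(K^{[N]},v^{[N]})$ has mean $\bar u^{[N]}$, so it tends to $u$ in $L^2$. Hence $\cJ[u]\ge V$. With \eqref{eq:lsc}, this proves (i).\qed

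\subsection{Proof of Theorem \ref{thm:criterion}: inconsistency when (ii) fails}

Let $x_0=0$ and $\tau=T/3$. We use Section \ref{sec:memory} with $A_t=A$, in one of two ways.
\begin{itemize}
\item If $\range\bar B\not\subseteq\range\Sigma$, choose $e$ and $\ell$ with $\ell\cdot\bar Be=1$ and $\ell^\top\Sigma=0$. Put $\zeta(t)=t$ and $\nu=0$.
\item Otherwise $H>\frac12$. Choose any $e$ and $\ell$ with $\ell\cdot\bar Be=1$. Then $\ell^\top\Sigma\ne0$. Fix $\mu\in(\frac12,H)$, and put $\zeta(t)=t^\mu$ and $\nu_t=\zeta'(t)\int_0^ts^{-\mu}\ell\cdot\Sigma\,\dd B_s$.
\end{itemize}

\textbf{Step 1) -- An anticipative input.}
For $a\in\R$, apply \eqref{eq:input} with $w=\zeta'a+\nu$ on $[0,\tau]$, and set $u=0$ afterwards. Then $x_T=a\varpi+\chi$, where $\chi$ is a Gaussian vector depending linearly on $B$ and
\[
\varpi=e^{A(T-\tau)}\int_0^\tau e^{\tilde A(\tau-s)}b\,\zeta'(s)\dd s.
\]
The scalar product of the integral with $\ell$ is $\zeta(\tau)\ne0$, so $\varpi\ne0$. Choose $g\in\R^n$ with $g\cdot\varpi\ne0$ and $\Sigma^\top g\ne0$, and set $a=a(B)=-g\cdot\chi/(g\cdot\varpi)$. This input achieves $g\cdot x_T=0$, and its expected energy $C_0$ is finite.

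\textbf{Step 2) -- The sampled value.}
For $\eta\in(0,1)$, take $Q=0$, $G=gg^\top$, and a continuous $R_t\succ0$ equal to $\eta I$ on $[0,\tau]$ and to $I$ on $[2\tau,T]$. The input of Step 1 has expected cost $\eta C_0$.

Let $a^i=a(B^i)$. These variables are Gaussian, so almost surely $\max_{i\le M}|a^i|\le M$ for large $M$. The square root of the pathwise cost is a Lipschitz function of $w\in L^2$, with a deterministic constant. We apply Lemma \ref{lem:quiet} with $\delta$ arbitrarily small in the first case, and Lemma \ref{lem:noisy} in the second. The law of large numbers then gives $\limsup_MV_M\le\eta C_0$ almost surely.

\textbf{Step 3) -- The true value.}
The function $\varphi(s)=\Sigma^\top e^{A^\top(T-s)}g$ is nonzero near $T$. Choose $h\in C_c^\infty((2\tau,T),\R^d)$ with $\int\varphi\cdot h'=1$, and let $Z_h$ be as in (F2). This variable is centered and independent of the noise up to time $2\tau$. For every policy,
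\[
\E[Z_h\,g\cdot x_T]=1+\E\Big[Z_h\int_{2\tau}^Tg\cdot e^{A(T-s)}\bar Bu_s\,\dd s\Big].
\]
The Cauchy--Schwarz inequality gives $1\le C\cJ(\pi)^{1/2}$, with $C$ independent of $\eta$. So $V\ge C^{-2}$, and it suffices to take $\eta$ small.\qed

\begin{example}[Constant weights and noise of full rank]
Let $H>\frac12$, $n=2$, $T=1$, $x_0=0$, $A=0$ and $\bar B=\Sigma=I$. Take $Q=0$, $R=\diag(1,\eta)$ and $G=\diag(1,0)$. For small $\eta$, we have $\limsup_MV_M<V$ almost surely.
\end{example}
\begin{proof}
Let $Z$ be the first component of the noise at time $1$, and let $D=u_1+Z/2$. The pathwise cost equals
\[
\tfrac12Z^2+\Big(\int_0^1D\,\dd t\Big)^2+\int_0^1D^2\dd t+\eta\int_0^1u_2^2\,\dd t.
\]
Hence $V\ge\frac12+\frac14\int_0^1\operatorname{Var}(Z\mid B_s,\,s\le t)\dd t$. The integral is positive by (F2), and it does not depend on $\eta$.

Now apply Lemma \ref{lem:noisy} to $z=x_2$ with $\tau=1$ and $a=NZ$. Set $u_1=-z_t/(2Nt^\mu)$ on $[2\delta_j,1]$, and $u_1=0$ before. This gives $\limsup_MV_M\le\frac12+CN^{-2}+C\eta(1+N^2)$. Take $N=\eta^{-1/4}$.
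\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}

\textbf{Part (a).}
Let
\[
\Delta_M=\sup_t\Big|\frac1M\sum_iB^i_t\Big|+\sup_{s,t}\Big\|\frac1M\sum_iB^i_s(B^i_t)^\top-\E[B_sB_t^\top]\Big\|.
\]
The Marcinkiewicz--Zygmund inequality and Kolmogorov's continuity criterion give $\E\Delta_M^k\le C_kM^{-k/2}$ for all $k$. So almost surely $\Delta_M\le M^{-1/4}$ for large $M$.

Let $\|K\|_\infty\le\Lambda$, and let $\Phi^K$ be the propagator of $A+\bar BK$. Then
\[
x_t-\E x_t=\Sigma B_t+\int_0^t\Phi^K(t,s)(A+\bar BK_s)\Sigma B_s\dd s,\qquad u_t-\E u_t=K_t(x_t-\E x_t).
\]
The empirical first and second moments of these deviations thus differ from the true ones by at most $Ce^{C\Lambda}\Delta_M$. Expand the cost around $(\E x,\E u)$ and use the Cauchy--Schwarz inequality on the cross term. Uniformly over these policies, we obtain
\[
|\cJ_M(\pi)-\cJ(\pi)|\le Ce^{C\Lambda}\Delta_M\big(1+\cJ(\pi)\big).
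\]
If $\Lambda=\Lambda_M\le c_1\log M$ with $c_1$ small, then $Ce^{C\Lambda}\Delta_M\to0$. Since $\inf_{\|K\|_\infty\le\Lambda}\cJ\to V$ as $\Lambda\to\infty$, both claims follow.

\textbf{Part (b).}
Let $A^*_t=A+\bar BK^*_t$, with propagator $\Phi$. Write an input as $u=K^*x+\eta$ with $\eta\in L^2([0,T],\R^m)$. Denote its pathwise cost by $c[\eta]$, so that $\E\,c[0]=V$. For deterministic $\eta$, It\^o's formula and \eqref{eq:riccati} give
\[
c[\eta]=x_0^\top P_0x_0+\int_0^T\big(\tr(\Sigma^\top P\Sigma)+\eta^\top R\eta\big)\dd t+2\int_0^Tx^\top P\Sigma\,\dd B.
\]
Substituting $x_s=x^*_s+\int_0^s\Phi(s,t)\bar B\eta_t\dd t$ yields
\begin{equation}\label{eq:identity}
c[\eta]=c[0]+\int_0^T\big(2\eta_t\cdot Y_t+\eta_t^\top R_t\eta_t\big)\dd t,\qquad Y_t=\bar B^\top\int_t^T\Phi(s,t)^\top P_s\Sigma\,\dd B_s.
\end{equation}
Both sides are continuous in $\eta$. So \eqref{eq:identity} holds almost surely for all $\eta$ at once, and $\eta$ may depend on the whole path.

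Choose $\ell$ with $\ell^\top\Sigma=0$ and $\ell^\top\bar B\ne0$. Choose $e$ outside two proper subspaces, so that $\ell\cdot\bar Be\ne0$ and $\Sigma^\top P_0\bar Be\ne0$. Normalize $\ell$ so that $\ell\cdot\bar Be=1$. Then $e\cdot Y_0$ has positive variance.

The deviation $\hat x=x-\E x^*$ solves $\dd\hat x=(A^*_t\hat x+\bar B\eta)\dd t+\Sigma\,\dd B$ with $\hat x_0=0$. We apply Section \ref{sec:memory} to this system, with
\[
\eta_t=(w_t-\ell\cdot A^*_t\hat x_t)\,e\,\mathbf 1_{[0,\tau]}(t).
\]
First take the constant input $w=a:=-e\cdot Y_0/(e^\top R_0e)$. As $t\to0$, we have $\eta_t\to ae$ and $Y_t\to Y_0$ in mean square. By \eqref{eq:identity},
\[
\E\,c[\eta]=V-\tau\,\frac{\E(e\cdot Y_0)^2}{e^\top R_0e}+o(\tau).
\]
Fix $\tau$ so small that $V':=\E\,c[\eta]<V$.

For $a^i=a(B^i)$, Lemma \ref{lem:quiet} yields an affine policy whose gain is at most $C'_\delta\log M$. The square root of the cost is Lipschitz in $w$. So if $\Lambda_M\ge C'_\delta\log M$, then almost surely
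\[
\limsup_M\big(V_M^{\Lambda_M}\big)^{1/2}\le(V')^{1/2}+C\sqrt\delta,
\]
with $C$ independent of $\delta$. Taking $\delta$ small proves (b).

\textbf{Part (c).}
Fix $\delta\in(0,T)$. Let $\pi=(K,v)$ satisfy $\cJ(\pi)\le V+\eps$ and $\cJ_M(\pi)\le V$, and let $\eta=(K-K^*)x+v$.

Along a fresh noise path, $\eta_t$ is adapted, and $Y_t$ is centered and independent of the past. So \eqref{eq:identity} gives $\E\int\eta^\top R\eta\,\dd t\le\eps$, and hence $\sup_t\E|x_t-x^*_t|^2\le C\eps$. For $\eps$ small enough in terms of $\delta$, the covariance $S_t$ of $x_t$ is therefore at least $c_\delta I$ on $[\delta,T]$. Since
\[
\E|\eta_t|^2=\tr\big((K_t-K^*_t)S_t(K_t-K^*_t)^\top\big)+|(K_t-K^*_t)\E x_t+v_t|^2,
\]
we obtain $\|K-K^*\|_{L^2([\delta,T])}+\|v\|_{L^2([\delta,T])}\le C_\delta\sqrt\eps$.

Along the sampled paths, $\cJ_M(\pi)\le V$ implies $\frac1M\sum_i\|x^i\|_\infty^2\le C$ for large $M$. Thus $\frac1M\sum_i\int_\delta^T|\eta^i|^2\dd t\le C_\delta\eps$. On $[0,\delta]$, the integrand in \eqref{eq:identity} is at least $-Y^\top R^{-1}Y$. The law of large numbers now gives, uniformly over such policies,
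\[
\cJ_M(\pi)\ge V-C\delta-C_\delta\sqrt\eps-o(1).
\]
Choose $\delta$, and then $\eps=\gamma'$, so that $C\delta+C_\delta\sqrt{\gamma'}\le\gamma/2$. Near-minimizers satisfy $\limsup_M\cJ_M(\pi_M)\le V-\gamma$ by (b). They must therefore have $\cJ(\pi_M)>V+\gamma'$ for large $M$.\qed

\begin{example}[Double integrator]\label{ex:double}
The assumptions of (b) and (c) hold for $H=\frac12$ and
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad\bar B=\begin{pmatrix}0\\1\end{pmatrix},\quad\Sigma=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=I,\quad R=1,\quad G=0.
\]
\end{example}
\begin{proof}
Equation \eqref{eq:riccati} gives $-\dot P_{12}=P_{11}-P_{22}P_{12}$ with $P_{12}(T)=0$. Since $P_{11}>0$ before time $T$, the entry $P_{12}=\bar B^\top P\Sigma$ is positive on $[0,T)$.

Suppose that $\theta\cdot x^*_t$ has variance zero for some $t>0$. Then $\theta^\top\Phi(t,s)\Sigma=0$ for all $s\le t$. Differentiating in $s$ gives $\theta^\top\Phi(t,s)A^*_s\Sigma=0$. As $A^*_s\Sigma=-P_{12}(s)\bar B$, this forces $\theta=0$.
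\end{proof}

\section{The spacecraft example}\label{sec:spacecraft}

In this section, subscripts denote components and time is written as an argument. The state equation of \ref{FB} is
\[
\dd x_1=(\alpha_1x_2x_3+k_1x_1/J_1)\dd t+\sigma x_1\circ\dd B_1
\]
together with its cyclic permutations. Under the assumptions of Theorem \ref{thm:spacecraft},
\[
\alpha_1=\frac{J_2-J_3}{J_1}<0,\qquad\alpha_2=\frac{J_3-J_1}{J_2}>0,\qquad\alpha_3=\frac{J_1-J_2}{J_3}\ne0.
\]
Let $p$ solve the Riccati equation $p'+2\sigma^2p-p^2/r+q/J_3^2=0$ with $p(T)=0$, and let $k^*=-pJ_3/r$.

\begin{lemma}[The true value]\label{lem:true}
For every $x_0$, we have $V\ge\frac12p(0)|Jx_0|^2$. If $x_0$ is on the third axis, any gain with $k_3=k^*$ attains this bound.
\end{lemma}
\begin{proof}
Let $L=Jx$ and $u=Kx$. The gyroscopic term conserves $|L|^2$, so in It\^o form
\[
\dd|L|^2=(2L\cdot u+2\sigma^2|L|^2)\dd t+2\sigma\sum_jL_j^2\,\dd B_j.
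\]
For bounded gains, these coefficients are bounded by a multiple of $|L|^2$. The solution is therefore global and has moments of all orders. It\^o's formula for $p|L|^2$ gives
\[
2\cJ(k)=p(0)|Jx_0|^2+\E\int_0^T\Big(r\Big|u+\frac prL\Big|^2+q\Big(|x|^2-\frac{|L|^2}{J_3^2}\Big)\Big)\dd t.
\]
The integrand is nonnegative. It vanishes on the third axis, which is invariant, when $k_3=k^*$.
\end{proof}

\begin{lemma}[Products of shears]\label{lem:shears}
Let $s^1,\dots,s^M$ be nonzero numbers with distinct squares. In $\mathfrak{sl}_2(\R)^M$, define
\[
E_+=\Big(\alpha_1s^i\begin{pmatrix}0&1\\0&0\end{pmatrix}\Big)_{i\le M},\qquad E_-=\Big(\alpha_2s^i\begin{pmatrix}0&0\\1&0\end{pmatrix}\Big)_{i\le M}.
\]
Finite products of the elements $\exp(tE_\pm)$ with $t>0$ are dense in $SL_2(\R)^M$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the closure of these products. By the Trotter formula, it contains $\exp(t(E_++\eps E_-))$ for $t,\eps>0$. Each component of $E_++\eps E_-$ has trace zero and positive determinant, since $\alpha_1\alpha_2<0$. The one-parameter group it generates is thus relatively compact. A closed subsemigroup of a compact group is a group, so $\mathcal G$ also contains these elements for $t<0$.

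Letting $\eps\to0$ gives $\exp(tE_+)\in\mathcal G$ for all real $t$, and the same argument applies to $E_-$. So $\mathcal G$ is a closed subgroup whose Lie algebra contains $E_+$ and $E_-$.

Bracketing with $[E_+,E_-]$ multiplies the $i$-th component of $E_\pm$ by $\pm2\alpha_1\alpha_2(s^i)^2$. These factors are distinct, so by the Vandermonde determinant the Lie algebra contains each component of $E_\pm$ separately. These components generate $\mathfrak{sl}_2(\R)^M$, and $SL_2(\R)^M$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spacecraft}]
We shrink $(x_1,x_2)$ almost to zero, modify it separately on each path, and let it grow again.

\textbf{Preliminary step -- Change of variables.}
Let $t_0=T/3$, $t_1=2T/3$ and $\zeta(t)=\operatorname{dist}(t,[t_0,t_1])$. Take $\eps>0$ and a smooth function $\rho>0$ equal to $1$ outside $[t_0,t_1]$. Set
\[
f_1=(\zeta+\eps)\rho^{-1/2},\qquad f_2=(\zeta+\eps)\rho^{1/2},
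\]
and use the bounded gains $k_1=J_1f_1'/f_1$, $k_2=J_2f_2'/f_2$ and $k_3=k^*$. In the variables $w_j=x_j/f_j$ for $j=1,2$, the system becomes
\begin{equation}\label{eq:w}
\begin{aligned}
\dd w_1&=\alpha_1\rho\,x_3w_2\,\dd t+\sigma w_1\circ\dd B_1,\qquad\dd w_2=\alpha_2\rho^{-1}x_3w_1\,\dd t+\sigma w_2\circ\dd B_2,\\
\dd x_3&=\big(\alpha_3(\zeta+\eps)^2w_1w_2+k^*x_3/J_3\big)\dd t+\sigma x_3\circ\dd B_3,
\end{aligned}
\end{equation}
with $w_j(0)=x_j(0)/(t_0+\eps)$. The pathwise cost is
\begin{equation}\label{eq:wcost}
\frac12\int_0^T\Big(\big(q+r(k^*)^2\big)x_3^2+\sum_{j=1}^2\big(qf_j^2+rJ_j^2(f_j')^2\big)w_j^2\Big)\dd t.
\end{equation}
For fixed $\rho$, both $f_j$ tend to $\zeta$ in $W^{1,\infty}$ as $\eps\to0$. So \eqref{eq:w} and \eqref{eq:wcost} extend continuously to $\eps=0$.

We call the case $\eps=0$, $\rho\equiv1$ the \emph{limit system}, and write $c^0(\omega)$ for its cost. Let $w^+=(1,\pm1)$, with the sign chosen so that $\pm\alpha_3\xi<0$. Let $c^+(\omega)$ be the cost of the limit system when $w$ is reset to $w^+$ at time $t_1$. With or without the reset,
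\begin{equation}\label{eq:x3}
x_3(t)=\Psi(t)\big(x_3(0)+I(t)\big),\quad\Psi(t)=\exp\Big(\int_0^t\frac{k^*}{J_3}\dd s+\sigma\omega_3(t)\Big),\quad I(t)=\alpha_3\int_0^t\frac{\zeta^2w_1w_2}{\Psi}\dd s.
\end{equation}

\textbf{Step 1) -- The cost without a reset.}
In the limit system, the drift conserves the positive definite form $N=\alpha_2w_1^2-\alpha_1w_2^2$. Thus, up to explosion,
\[
\dd N=2\sigma^2N\dd t+2\sigma(\alpha_2w_1^2\dd B_1-\alpha_1w_2^2\dd B_2).
\]
This gives $\E\sup_t|w|^k\le C_k|w(0)|^k$ for all $k\ge1$. By \eqref{eq:x3}, there is almost surely no explosion, and $\E\sup_t|x_3-\Psi x_3(0)|^2\le C|w(0)|^4$. For $x_0$ in a bounded neighborhood of $(0,0,\xi)$, Lemma \ref{lem:true} then gives
\begin{equation}\label{eq:c0}
\E\,c^0(B)\le\tfrac12p(0)J_3^2x_3(0)^2+C|w(0)|^2\le V+C|w(0)|^2.
\end{equation}

\textbf{Step 2) -- Paths on which a reset lowers the cost.}
First let $x_0=(0,0,\xi)$, so that $w=0$ before $t_1$. Consider the solution with a reset along the zero path. By the choice of $w^+$, there is $t_2\in(t_1,T)$ close to $t_1$ such that $|\xi+I(t_2)|<|\xi|$.

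Now use the path $\omega^h(t)=(0,0,h\max(t-t_2,0))$ with $h>0$. This does not change $I(t_2)$. After the reset $N$ is constant, so $w$ is bounded independently of $h$. By \eqref{eq:x3}, the solution exists on $[0,T]$, and $|I(t)-I(t_2)|\le C/h$ for $t\ge t_2$. Let $D_h=\frac12\int_{t_2}^T(q+r(k^*)^2)\Psi^2\dd t$. As $h\to\infty$, we have $D_h\to\infty$ and
\[
c^0(\omega^h)=\xi^2D_h+O(1),\qquad c^+(\omega^h)=\big((\xi+I(t_2))^2+O(1/h)\big)D_h+O(1).
\]
Fix $h$ such that $c^+(\omega^h)<c^0(\omega^h)$. By continuous dependence, there are $\gamma_0>0$, a neighborhood $\mathcal O$ of $(0,0,\xi)$, and a ball $\mathcal N$ around $\omega^h$ in the uniform norm such that
\begin{equation}\label{eq:gain}
x_3(t_1)\ne0\quad\text{and}\quad c^+(\omega)\le c^0(\omega)-\gamma_0<\infty\qquad\text{for all }x_0\in\mathcal O,\ \omega\in\mathcal N.
\end{equation}
Wiener measure has full support, so $\Prob(B\in\mathcal N)>0$.

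\textbf{Step 3) -- One gain resets any chosen set of paths.}
Let $x_0\in\mathcal O$ be off the axis, and fix $M$. Let $(w^i,x_3^i)$ solve the limit system along $B^i$, and put $s^i=x_3^i(t_1)$. Given $x_3^i$, the equation for $w^i$ is linear, so $w^i(t_1)\ne0$. By \eqref{eq:x3}, $s^i$ is $x_3^i(t_0)$ times an independent lognormal variable. Hence, almost surely, the nonzero $s^i$ have distinct squares.

Keep $\eps=0$ and vary $\rho$. This does not affect $x_3^i$ on $[0,t_1]$. Take a short interval in $[t_0,t_1]$ close to $t_1$, a smooth probability density $\psi$ supported in its interior, and $\vartheta>0$. Set $\rho=1+\vartheta\psi$ on this interval. As the interval shrinks to $t_1$, the integrals of $\rho$ and $\rho^{-1}$ over it tend to $\vartheta$ and $0$. The paths $x_3^i$ and $B^i$ are continuous. So the $M$ propagators of the equation for $w$ across the interval converge to $\exp(\vartheta E_+)$, with $E_\pm$ defined as in Lemma \ref{lem:shears}. The choice $\rho=(1+\vartheta\psi)^{-1}$ gives $\exp(\vartheta E_-)$ instead. Consecutive intervals give any finite product of these elements in the limit.

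On the paths with $s^i=0$, these products are the identity. We apply Lemma \ref{lem:shears} to the other paths, which include all those in $\mathcal N$. Since $SL_2(\R)$ acts transitively on nonzero vectors, there are functions $\rho$ for which the new value of $w^i(t_1)$ is arbitrarily close to $w^+$ if $B^i\in\mathcal N$, and to its old value otherwise. Fix such a $\rho$ and then take $\eps>0$ small, which gives admissible gains. By continuous dependence and \eqref{eq:gain},
\[
V_M\le\frac1M\sum_{i=1}^M\big(c^0(B^i)-\gamma_0\mathbf 1_{\mathcal N}(B^i)\big)\qquad\text{almost surely}.
\]
The law of large numbers and \eqref{eq:c0} give $\limsup_MV_M\le V+C|w(0)|^2-\gamma_0\Prob(B\in\mathcal N)$. After shrinking $\mathcal O$, the theorem holds with $\gamma=\frac12\gamma_0\Prob(B\in\mathcal N)$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

No general consistency theorem for the sampled problems behind the indirect shooting method can cover the feedback problem of \cite{Lew} as it is posed. A quadratic penalty on the input does not replace a bound on the gains. For linear systems with additive fBM, it ensures convergence of the values for all weights exactly when the noise is at least as rough as Brownian motion in every actuated direction. For these systems, a gain bound equal to a small multiple of $\log M$ always gives asymptotic optimality, and the double integrator shows that this order cannot be increased in general.

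Several questions remain. First, we do not identify the limit of $V_M$ when it differs from $V$. Second, for $H>\frac12$ and noise of full rank, Lemma \ref{lem:noisy} gives no bound on the gains, and the threshold may be much larger than $\log M$. Finally, it would be useful to know whether the homotopy used in \cite{Lew} selects roots of the shooting equations whose true costs converge to $V$, even when they do not minimize the sampled cost.

\end{document}
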